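\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\spnewtheorem*{rexample}{Running example}{\itshape}{\rmfamily}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Xh}{\hat{\mathbb{X}}}
\newcommand{\Uh}{\hat{\mathbb{U}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\ag}{{\mathbf{A}}}
\newcommand{\agr}{{\mathbf{A}_r}}
\newcommand{\env}{{\mathbf{E}}}
\newcommand{\simu}{{\mathbf{S}}}
\newcommand{\adv}{{\mathfrak{n}}}
\newcommand{\Adv}{{\mathfrak{N}}}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\In}{\mathbf{i}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\ssr}{\preceq^{\delta}_{\varepsilon}}
\newcommand{\cdotx}{\,\cdot\,}

\begin{document}
\title{A Short Proof of the Proxy Theorem for Contract-Based
Probabilistic Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}
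\titlerunning{A Short Proof of the Proxy Theorem}
\institute{}
\maketitle

\begin{abstract}
The proxy theorem of Sch\"on, Haesaert, and Soudjani says that an
$(\varepsilon,\delta)$-sub-simulation relation, once certified against every
adversary of a simulator, carries over to any environment whose behavior the
simulator includes. We prove it by a substitution: the given coupling is
written as a rule for updating the abstract state, and this rule is fed the
projected state of the environment. One change of variables verifies the
result, and the only theorem cited is the existence of conditional
distributions. The argument preserves $\varepsilon$ and $\delta$ and covers
Polish state spaces, Borel relations, and arbitrary sets of adversaries. As in
the original proof, the agent observes the environment through the projection,
and the resulting coupling may depend on the adversary. We also show that this
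dependence can be removed for countably many adversaries, but not in general.
\end{abstract}

\begin{figure}
\[
\underbrace{y}_{\text{successor in }\ag\times\env}
\ \xrightarrow{\ \text{project}\ }\
\underbrace{\Phi(y)}_{\text{successor in }\ag\times_a\simu}
\ \xrightarrow{\ \text{update}\ }\
\underbrace{\hat y\sim k(\cdotx|\Phi(y))}_{\text{successor in }\agr\times\simu}
\]
\caption{The rule $k$ is designed for the simulator $\simu$. Under a suitable
adversary, its input has the same law whether it comes from $\simu$ or from the
projected environment $\env$.}
\label{fig:idea}
\end{figure}

\section{Introduction}
Formal controller synthesis for an agent $\ag$ is rarely affordable on a full
model of its environment $\env$. Sch\"on, Haesaert, and Soudjani~\cite{SHS25}
therefore replace $\env$ by a small \emph{simulator} $\simu$, in which an
adversary $\adv\in\Adv$ stands in for the discarded state variables, and $\ag$
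by a reduced model $\agr$. Their main result, the \emph{proxy theorem}
\cite[Theorem~1]{SHS25}, shows that error bounds computed with $\simu$ remain
valid for $\env$.

The substance of this theorem is the construction of a coupling. One is given a
coupling with the successor state of $\simu$ and needs one with the successor
state of $\env$. The projection $P$ from environment states to simulator states
points in the opposite direction. The proof in \cite[Appendix~A]{SHS25} moves
mass backwards along $P$. If $P$ is not injective, this requires a way of
sharing the mass among the points of each fiber, which the formula given there
does not supply (see Section~\ref{sec:agc}).

We use $P$ in the forward direction only (Fig.~\ref{fig:idea}): draw the true
successor, project it, and update the abstract state as if the simulator had
produced the result. The question of sharing mass within a fiber then never
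comes up.

\smallskip
\noindent\textbf{Contributions.}
(1) We prove the proxy theorem from a three-line lemma and one change of
variables. We work on Polish spaces and follow the two conventions of the
original proof: the agent observes $P(x^\env)$, and the coupling may depend on
the adversary that matches the environment at the current state.
(2) Separately, we show that the second convention is needed. If a single
measurable coupling kernel has to serve all adversaries, the theorem still
holds for countable $\Adv$, by the same construction, but it can fail for
uncountable $\Adv$.

\medskip
Section~\ref{sec:related} discusses earlier work.
Sections~\ref{sec:prelim} and~\ref{sec:relations} recall the models and the
relations between them. Section~\ref{sec:agc} states the results, and
Section~\ref{sec:conclusion} concludes. The new proof is in
Appendix~\ref{app:proof}. Appendix~\ref{app:blind} treats contribution~(2) and
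is not used in that proof.

\section{Related Work}\label{sec:related}
The theorem, and the only proof of it that we know, are from~\cite{SHS25}.
Coupling-based simulation relations for general Markov decision processes were
developed by Haesaert, Soudjani, and Abate~\cite{HSA17}, and their
sub-probability form by Sch\"on et al.~\cite{SHHS22}. The device we borrow
comes from these two papers. In \cite[Section~3.4]{HSA17}, a coupling is
conditioned on the concrete successor in order to refine a controller, and
\cite[Definition~7]{SHHS22} uses such a \emph{state mapping} for
sub-probability couplings. Here it serves to transport the relation itself.

Both papers also give transitivity theorems, and recent compositional work
builds on the former \cite[Proposition~1]{SBSJS26}. This suggests another route
to the proxy theorem: turn the inclusion of $\env$ in $\simu$ into an exact
simulation relation, extend transitivity to sets of adversaries, and glue the
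two couplings. Our argument needs none of these steps.

Extending a coupling along a map is a classical operation, and we claim no new
measure theory. Our substitution is the idea behind the transfer theorem
\cite[Theorem~6.10]{Kal02} and the gluing lemma \cite[Chapter~1]{Vil09}, in the
case where one of the two couplings is the graph of a map and so needs no
conditioning. Related constructions are the semi-pullbacks of Markov
processes~\cite{Eda99,PST17} and the liftings of couplings in~\cite{Per21}.
None of these results is invoked below.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
\paragraph{Notation.}
As in~\cite{SHS25}, the spaces of all models are Polish and carry their Borel
$\sigma$-algebras. Maps, relations, and kernels are measurable. We write
$f_*\mu:=\mu(f^{-1}(\cdotx))$ for an image measure, $\mu\otimes\nu$ for a
product measure, and $\delta_a$ for the point mass at $a$. The marginals of a
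measure $v$ on a product of two spaces are $[v]_1$ and $[v]_2$. Inequalities
between measures hold set by set. We use the textbook existence theorem for
conditional distributions in the following form
\cite[Proposition~7.27]{BS78}.

\begin{fact}\label{fact:cond}
Let $\rho$ be a probability kernel from a measurable space $Z$ to a product
$\X_1\times\X_2$ of Polish spaces. There is a probability kernel $\kappa$ from
$Z\times\X_2$ to $\X_1$ such that
$\rho(dy_1\times dy_2|z)=\kappa(dy_1|z,y_2)\,[\rho]_2(dy_2|z)$ for every
$z\in Z$.
\end{fact}

\subsection{Game Setup}\label{sec:setup}
A \emph{general Markov decision process} (gMDP) has a state space $\X$, a set
of initial states $\X_0$, an output map $h$ into a metric space
$(\mathbb{Y},\mathbf{d}_{\mathbb{Y}})$, and a probability kernel
$\Tr(\cdotx|x,u,o,d)$ giving the law of the next state. Here $u$ is an input,
$o$ an observation, and $d$ a disturbance; absent arguments are omitted. An
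\emph{adversary} is a probability kernel $\adv(\cdotx|x,o)$ that draws $d$, and
$\Tr_\adv$ denotes $\Tr$ averaged over this draw. Likewise, a distribution
written in place of $u$ means that the input is averaged out.

We consider an agent $\ag$, a reduced agent $\agr$ with the same output space,
an environment $\env$, and a simulator $\simu$, together with maps
$P:\X^\env\to\X^\simu$ and $F:\X^\ag\to\X^\agr$. Only the agents have inputs.
Only $\simu$ has disturbances, drawn by an adversary from a nonempty set
$\Adv$. The three interconnections
\[
\M:=\ag\times\env,\qquad \M':=\ag\times_a\simu,\qquad \Mh:=\agr\times\simu
\]
have product state spaces $\X,\X',\Xh$, product initial sets
$\X_0,\X'_0,\Xh_0$, paired outputs $h,h',\hat h$, and kernels
\begin{align}
\Tr(\cdotx|x,u)&=\Tr^\ag(\cdotx|x^\ag,u,P(x^\env))
   \otimes\Tr^\env(\cdotx|x^\env,x^\ag),\label{eq:M}\\
\Tr'_\adv(\cdotx|x',u)&=\Tr^\ag(\cdotx|x^\ag,u,x^\simu)
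   \otimes\Tr^\simu_\adv(\cdotx|x^\simu,F(x^\ag)),\label{eq:Mprime}\\
\hat\Tr_\adv(\cdotx|\hat x,\hat u)&=
   \Tr^\agr(\cdotx|\hat x^\agr,\hat u,\hat x^\simu)
   \otimes\Tr^\simu_\adv(\cdotx|\hat x^\simu,\hat x^\agr).\nonumber
\end{align}
The same agent is connected to $\env$ and to $\simu$, so in~\eqref{eq:M} it
receives $x^\env$ through $P$. This is also the agent kernel used in
\cite[Appendix~A]{SHS25}.

\begin{rexample}
Let $\ag$, $\agr$, and $\simu$ have one state each, and let all outputs equal
the same constant. Let $\env$ toss a fair coin at every step, so that
$\X^\env=\{0,1\}$. The map $P$ forgets the coin.
\end{rexample}

\subsection{Problem Formulation}
\begin{problem}
Given couplings between $\Mh$ and $\M'$ for each adversary, and given that
$\simu$ includes the behavior of $\env$, construct equally accurate couplings
between $\Mh$ and $\M$.
\end{problem}

\section{System Interrelations}\label{sec:relations}
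We restate the notions of \cite[Definitions~2--4]{SHS25} in the above notation.

\subsection{Behavioral Inclusion}
\begin{definition}[Behavioral inclusion]\label{def:BI}
We write $\env\sqsubseteq\simu(\Adv)$ if
\begin{itemize}
\item[(a)] $P(\X_0^\env)=\X_0^\simu$;
\item[(b)] every $x=(x^\ag,x^\env)\in\X$ has a \emph{witness}, that is, an
$\adv\in\Adv$ with
\[
P_*\Tr^\env(\cdotx|x^\env,x^\ag)=\Tr^\simu_\adv(\cdotx|P(x^\env),F(x^\ag));
\]
\item[(c)] $h^\env=h^\simu\circ P$.
\end{itemize}
\end{definition}

\subsection{Stochastic Simulation Relation}
\begin{definition}[Sub-probability coupling]\label{def:coupling}
Let $\hat p$ and $p$ be probability measures on $\Xh$ and $\X$. A measure $v$
on $\Xh\times\X$ is a \emph{$\delta$-sub-coupling} of $\hat p$ and $p$ over a
relation $\rel\subset\Xh\times\X$ if
\[
v(\Xh\times\X)=v(\rel)\ge1-\delta,\qquad [v]_1\le\hat p,\qquad [v]_2\le p.
\]
\end{definition}

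In the next definition, $\Mh$ and $\M$ are any two gMDPs without observations
and with a common output space. If $\M$ has a fixed adversary, it is absorbed
into~$\Tr$.

\begin{definition}[Sub-simulation relation (SSR)]\label{def:ssr}
We write $\Mh(\Adv)\ssr\M$ with relation $\rel\subset\Xh\times\X$ if there are,
for $\adv\in\Adv$, probability kernels $\In_\adv$ (\emph{interfaces}) from
$\rel\times\Uh$ to the inputs of $\M$ and sub-probability kernels $v_\adv$ from
$\rel\times\Uh$ to $\Xh\times\X$, where $\Uh$ is the input space of $\Mh$, such
that
\begin{itemize}
\item[(a)] every $x_0\in\X_0$ is related to some $\hat x_0\in\Xh_0$;
\item[(b)] for every $z=(\hat x,x,\hat u)\in\rel\times\Uh$ there is an
$\adv\in\Adv$ for which $v_\adv(\cdotx|z)$ is a $\delta$-sub-coupling of
$\hat\Tr_\adv(\cdotx|\hat x,\hat u)$ and $\Tr(\cdotx|x,\In_\adv(z))$ over
$\rel$;
\item[(c)] $\mathbf{d}_{\mathbb{Y}}(\hat h(\hat x),h(x))\le\varepsilon$ for all
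$(\hat x,x)\in\rel$.
\end{itemize}
For $\Adv=\{\adv\}$ we write $\Mh(\adv)$ in place of $\Mh(\Adv)$.
\end{definition}

\begin{remark}[The adversary as an argument]\label{rem:reading}
In~\cite{SHS25}, the adversary is written as an argument of the coupling, and
the proof builds the coupling from the kernel that belongs to the witness. Our
index $\adv$ records this dependence. Taken literally, the kernel signature in
\cite[Definition~4]{SHS25} asks for more: one interface, and one kernel that
sees only the sampled disturbances and is averaged over them. We call such an
SSR \emph{adversary-blind}. For a single adversary, the two notions agree.
Proposition~\ref{prop:blind} shows that the proxy theorem is false in general
under the literal reading, and gives conditions under which it holds.
\end{remark}

\section{Assume-Guarantee Contracts}\label{sec:agc}
A relation $\rel\subset\Xh\times\Xh$ induces the relations
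\begin{align*}
\rel_a&:=\{(\hat x,(x^\ag,x^\simu))\in\Xh\times\X'\mid
        (\hat x,(F(x^\ag),x^\simu))\in\rel\},\\
\rel_b&:=\{(\hat x,(x^\ag,x^\env))\in\Xh\times\X\mid
        (\hat x,(F(x^\ag),P(x^\env)))\in\rel\}.
\end{align*}
The following is \cite[Theorem~1]{SHS25}.

\begin{theorem}[Proxy]\label{thm:proxy}
Consider the systems of Subsection~\ref{sec:setup}, with
$\env\sqsubseteq\simu(\Adv)$, and let $\varepsilon\ge0$ and $\delta\in[0,1]$.
If
\begin{equation}\label{eq:ante}
(\agr\times\simu)(\adv)\ssr(\ag\times_a\simu)(\adv)
\quad\text{with relation $\rel_a$, for every $\adv\in\Adv$,}
\end{equation}
then, in the sense of Definition~\ref{def:ssr},
\begin{equation}\label{eq:cons}
(\agr\times\simu)(\Adv)\ssr\ag\times\env\quad\text{with relation $\rel_b$.}
\end{equation}
If the SSRs in~\eqref{eq:ante} share one interface, such as $u=\hat u$, then
one interface suffices in~\eqref{eq:cons}.
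\end{theorem}

The construction fits in one line. Let
$\Phi(x^\ag,x^\env):=(x^\ag,P(x^\env))$, and let $p$ and $p'$ be the successor
laws of $\M$ and $\M'$. Under a witness, $\Phi_*p=p'$. We factor the given
coupling $v$ and substitute:
\begin{equation}\label{eq:idea}
v=k(d\hat y|y')\,p'(dy')\qquad\leadsto\qquad
w:=k(d\hat y|\Phi(y))\,p(dy).
\end{equation}
Appendix~\ref{app:proof} verifies that $w$ is the required coupling.

\begin{rexample}
Here $v$ is a point mass, and \eqref{eq:idea} gives mass $\frac12$ to each side
of the coin, as it should. The expression in \cite[Appendix~A]{SHS25}
integrates $\delta_{x_+^\simu}(P(dx_+^\env))$ against $v$, and so weighs a set
$B\subset\X^\env$ by the mass of $P(B)$. As written, it gives mass one to each
of $\{0\}$, $\{1\}$, and $\{0,1\}$, and is not a measure.
\end{rexample}

\begin{remark}[What is saved]
The original argument can be completed by conditioning the law of $\env$ on $P$,
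showing that almost every conditional law lives on its fiber, and checking that
the exceptional set is also null for $v$. Formula~\eqref{eq:idea} involves no
fibers and no exceptional sets. It does not decompose the law of $\env$ at all:
$k$ comes from~\eqref{eq:ante} alone, so the same kernels serve every
environment included in $\simu(\Adv)$. The proof also allows arbitrary
randomized interfaces, whereas the original is written for $u=\hat u$.
\end{remark}

\begin{proposition}[Dependence on the adversary]\label{prop:blind}
\begin{itemize}
\item[(i)] Under the hypotheses of Theorem~\ref{thm:proxy}, the
SSR~\eqref{eq:cons} can be made adversary-blind if $\Adv$ is countable. More
generally, it suffices that $\Adv$ has a $\sigma$-algebra for which $\Tr'_\adv$
and the kernels $\In_\adv,v_\adv$ of~\eqref{eq:ante} are jointly measurable in
$\adv$ and their arguments, and for which some choice of witnesses
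$x\mapsto\adv_x$ is measurable.
\item[(ii)] There are systems that satisfy the hypotheses of
Theorem~\ref{thm:proxy}, with $\varepsilon=\delta=0$ and uncountable $\Adv$,
for which \eqref{eq:cons} cannot be made adversary-blind.
\end{itemize}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
Under a witnessing adversary, a rule that updates the abstract state cannot
tell the simulator from the projected environment. Once couplings are written
as such rules, the proxy theorem reduces to a change of variables. Merging the
resulting couplings into one measurable kernel is a separate selection problem,
which is solvable for countably many adversaries but not in general.

\appendix

\section{Proof of Theorem~\ref{thm:proxy}}\label{app:proof}

\begin{lemma}[Update rule]\label{lem:rule}
Let $Z$ be a measurable space, $p'$ a probability kernel from $Z$ to $\X'$, and
$v$ a sub-probability kernel from $Z$ to $\Xh\times\X'$ with $[v]_2\le p'$.
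There is a sub-probability kernel $k$ from $Z\times\X'$ to $\Xh$ such that
\begin{equation}\label{eq:factor}
v(d\hat y\times dy'|z)=k(d\hat y|z,y')\,p'(dy'|z)\qquad\text{for all }z\in Z.
\end{equation}
\end{lemma}
\begin{proof}
Add an isolated point $\dagger$ to $\Xh$. Then
$v+\delta_\dagger\otimes(p'-[v]_2)$ is a probability kernel with second
marginal $p'$. Apply Fact~\ref{fact:cond} to it, and let $k$ be the restriction
of $\kappa$ to $\Xh$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:proxy}]
Put $\Phi(x^\ag,x^\env):=(x^\ag,P(x^\env))$ and
$\Psi(\hat x,x):=(\hat x,\Phi(x))$. By the definition of $\rel_a,\rel_b$ and by
Definition~\ref{def:BI}(a),(c),
\[
\rel_b=\Psi^{-1}(\rel_a),\qquad \Phi(\X_0)=\X'_0,\qquad h=h'\circ\Phi .
\]
Hence conditions (a) and (c) of Definition~\ref{def:ssr} for $\M$ at $x$ follow
from those for $\M'$ at $\Phi(x)$. It remains to prove (b).

\paragraph{Construction.}
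For each $\adv$, take $\In_\adv$ and $v_\adv$ from~\eqref{eq:ante}.
Lemma~\ref{lem:rule}, with $Z=\rel_a\times\Uh$, factors $v_\adv$ into a kernel
$k_\adv$ and the successor law of $\M'(\adv)$ under $\In_\adv$. For
$z=(\hat x,x,\hat u)\in\rel_b\times\Uh$, let
$z':=(\hat x,\Phi(x),\hat u)\in Z$. We use the interface
$z\mapsto\In_\adv(z')$, which is independent of $\adv$ if $\In_\adv$ is, and
set
\begin{equation}\label{eq:w}
w_\adv(d\hat y\times dy|z):=
k_\adv(d\hat y|z',\Phi(y))\;\Tr(dy|x,\In_\adv(z')).
\end{equation}
As a composition of sub-probability kernels, $w_\adv$ is a sub-probability
kernel.

\paragraph{Verification.}
Fix $z$ and let $\adv$ be a witness of $x$. By \eqref{eq:M}, \eqref{eq:Mprime},
and Definition~\ref{def:BI}(b), we have
$\Phi_*\Tr(\cdotx|x,u)=\Tr'_\adv(\cdotx|\Phi(x),u)$ for every $u$. Averaging
over $u$ gives $\Phi_*p=p'$, where $p:=\Tr(\cdotx|x,\In_\adv(z'))$ and
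$p':=\Tr'_\adv(\cdotx|\Phi(x),\In_\adv(z'))$. Drop $\adv,z,z'$ from the
notation for $w$, $v$, and $k$. For every Borel set $C\subset\Xh\times\X'$,
\begin{align*}
w(\Psi^{-1}(C))
&=\iint\mathbf{1}_C(\hat y,\Phi(y))\,k(d\hat y|\Phi(y))\,p(dy)\\
&=\iint\mathbf{1}_C(\hat y,y')\,k(d\hat y|y')\,p'(dy')=v(C).
\end{align*}
The choices $C=\Xh\times\X'$, $C=\rel_a$, and $C=B\times\X'$ give
\[
w(\Xh\times\X)=w(\rel_b)=v(\rel_a)\ge1-\delta,\qquad
[w]_1=[v]_1\le\hat\Tr_\adv(\cdotx|\hat x,\hat u).
\]
Finally, $[w]_2\le p$ by~\eqref{eq:w}, since $k$ has mass at most one. Thus $w$
is the $\delta$-sub-coupling required in (b).\qed
\end{proof}

\begin{remark}[Lemma~\ref{lem:rule} without Fact~\ref{fact:cond}]
Little is contained in the citation: the usual construction by distribution
functions proves the lemma directly. Identify $\Xh$ with a Borel subset of
$[0,1]$. Take a refining sequence of finite partitions that generates the Borel
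sets of $\X'$, and let $C_m(y')$ be the cell of $y'$ in the $m$th partition.
For rational $q\ge0$, with $0/0:=0$, put
\[
G_q(z,y'):=\limsup_{m\to\infty}
\frac{v([0,q]\times C_m(y')|z)}{p'(C_m(y')|z)}\in[0,1].
\]
This function is jointly measurable. By martingale convergence, it is a density
of $v([0,q]\times\cdotx|z)$ with respect to $p'(\cdotx|z)$. The map
$r\mapsto\sup_{0\le q<r}G_q(z,y')$, with $\sup\emptyset:=0$, is nondecreasing
and left-continuous. It therefore equals $k([0,r)|z,y')$ for a sub-probability
kernel $k$ to $[0,\infty)$. For each $z$, the densities $G_q$ are nondecreasing
in $q$ almost everywhere. Monotone convergence then gives~\eqref{eq:factor} on
the sets $[0,r)\times B$, and hence on all Borel sets. Restrict $k$ to $\Xh$.
\end{remark}

\section{Proof of Proposition~\ref{prop:blind}}\label{app:blind}

\paragraph{Part (i).}
Under the general hypothesis, apply Lemma~\ref{lem:rule} once, with
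$Z=\Adv\times\rel_a\times\Uh$. Then \eqref{eq:w} is jointly measurable in
$(\adv,z)$. Hence $z\mapsto\In_{\adv_x}(z')$ and
$z\mapsto w_{\adv_x}(\cdotx|z)$ are a single interface and a single kernel, the
latter ignoring the disturbance. They satisfy condition (b) by the verification
in Appendix~\ref{app:proof}.

If $\Adv$ is countable, enumerate it and give it the discrete $\sigma$-algebra.
Joint measurability is then automatic. The set of states witnessed by a given
$\adv$ is Borel, because the identity in Definition~\ref{def:BI}(b) need only
be tested on a countable generating algebra. So the first witness of $x$
depends measurably on $x$.

\paragraph{Part (ii).}
Let both agents have one state and one input, and let all outputs equal the
same constant. We may then identify $\M$ with $\env$, and both $\M'$ and $\Mh$
with $\simu$. Fix a non-Borel set $V\subset[0,1]$. Put $\sigma_s:=-1$ for
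$s\in V$ and $\sigma_s:=1$ for $s\in[0,1]\setminus V$. With
$T:=[0,1]\times\{0,1,2,3,4\}$, let
\[
\X^\env:=[0,1]\sqcup T,\quad \X^\env_0:=[0,1],\qquad
\X^\simu:=\{\ast,\diamond\}\sqcup T,\quad \X^\simu_0:=\{\ast\}.
\]
The map $P$ sends $[0,1]$ to $\ast$ and is the identity on $T$. The points of
$T$ are absorbing in both systems. From $s\in[0,1]$, the environment jumps to a
uniform point of $\{(s,1),(s,3)\}$. From $\ast$ and $\diamond$, the simulator
jumps to its disturbance $d\in T$.

Let $\Adv:=\{\adv_s\mid s\in[0,1]\}$, where $\adv_s$ is uniform on
$\{(s,1+\sigma_s),(s,3+\sigma_s)\}$ at $\diamond$ and uniform on
$\{(s,1),(s,3)\}$ at every other state. Each $\adv_s$ is a Borel kernel, and it
witnesses $s$ and all points of $T$. Hence $\env\sqsubseteq\simu(\Adv)$.

Let $\rel=\rel_a$ consist of the diagonal, the pair $(\diamond,\ast)$, and all
pairs $((s,i),(s,j))$ with $|i-j|=1$. Then \eqref{eq:ante} holds with
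$\varepsilon=\delta=0$. Indeed, for $\adv_s$ use the diagonal coupling on the
diagonal, the point mass at the current pair on $T\times T$, and
\[
\gamma_s:=\tfrac12\,\delta_{((s,1+\sigma_s),(s,1))}
         +\tfrac12\,\delta_{((s,3+\sigma_s),(s,3))}
\]
at $(\diamond,\ast)$.

Suppose that \eqref{eq:cons} holds with a single kernel
$w(\cdotx|\hat x,x,\hat d)$, and consider the pair $(\diamond,s)\in\rel_b$.
Since $\delta=0$, the sub-coupling at this pair is a full coupling. Related
points of $T$ have the same first coordinate, so the adversary must be
$\adv_s$. The abstract successors are then $(s,2)$ and $(s,2+2\sigma_s)$. The
latter is related to only one of the two concrete successors, which forces the
coupling to be $\gamma_s$. Thus
\[
\gamma_s=\tfrac12\,w(\cdotx|\diamond,s,(s,2))
        +\tfrac12\,w(\cdotx|\diamond,s,(s,2+2\sigma_s)).
\]
It follows that $w(\cdotx|\diamond,s,(s,2))$ has mass one and is carried by the
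two atoms of $\gamma_s$. Let $H:=\{((r,i),(r,j))\in T\times T\mid i<j\}$, a
Borel set. Both atoms lie in $H$ if $s\in V$, and neither does otherwise.
Therefore
\[
w(H|\diamond,s,(s,2))=\mathbf{1}_V(s)\qquad\text{for all }s\in[0,1].
\]
The left-hand side is Borel in $s$ and the right-hand side is not, a
contradiction.\qed

\end{document}
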